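# Predicting Disparity Amplification in Repeated Least Squares Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is retrained on the users who stay, a system that serves all groups equally can drift until it serves only one. Hashimoto et al. (2018) gave an eigenvalue criterion for this effect near a fixed point. We show that, unless P = PSPACE, no efficient criterion determines the outcome in general, even when every group is fully known. We study least-squares regression with many groups and features, where each group loses users at a rate equal to its risk. In the population limit, it is PSPACE-hard to tell from given initial populations whether all risks stay near 1/4 forever, or one group takes over while the risk of another rises to about 3/4. These instances use exponentially precise parameters. With finite samples, the same question over a horizon written in binary is PSPACE-complete, even when all other numbers, including the arrival rates, are polynomially bounded. The first result follows because retraining can emulate gradient descent on any polynomial of fixed degree. The second also uses a small amount of overfitting to drive a sustained oscillation.

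## 1. Introduction

Suppose an auditor examines a service that predicts song ratings and is retrained each week on its remaining users. The auditor knows the demographic groups, their data distributions, their arrival rates, and the rule by which they leave. Today all groups have nearly the same error. Will that remain true?

Hashimoto et al. (2018) showed that it need not. Under empirical risk minimization (ERM), a group that is served slightly worse shrinks, counts for less in training, and is then served worse still. They called this *disparity amplification*. Their Proposition 1 detects unstable fixed points through the spectral radius of an explicit matrix. That test is easy to evaluate, but it is local. An auditor would like a comparable test for what happens from the current state.

In this paper we show that such a test would solve every problem in PSPACE. The hard instances are ordinary least-squares problems with linear retention.

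We first treat the population limit, the setting of the eigenvalue criterion (Section 3). By choosing arrival rates, we make retraining emulate gradient descent on an arbitrary polynomial of fixed degree. A suitable polynomial runs a space-bounded computation while every risk stays almost constant. If the computation accepts, one group takes over. For a finite horizon, the result extends to distributionally robust optimization (DRO) when one group may have a rare, very large label.

That construction needs exponentially precise parameters. We then show that finite samples remove this need (Section 4). Overfitting lets one group affect another asymmetrically, and this can power a clock. Predicting the outcome over an exponentially long horizon is therefore PSPACE-complete with only polynomially many arrivals per round.

### 1.1. Feedback loops and their complexity

Zhang et al. (2019) study how fairness constraints affect group retention. Jin et al. (2024) give examples of polarization and of oscillation under DRO, along with methods that converge under sensitivity assumptions. Retention is a case of performative prediction (Perdomo et al., 2020) with state (Brown et al., 2022). These works give examples and sufficient conditions. We know of no earlier complexity lower bound for ERM in the retention model.

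The closest hardness result is due to Anagnostides et al. (2026), who show that finding a performatively stable point is PPAD-complete just beyond the regime where retraining contracts. Their reduction designs the distribution shift. Here the environment can only reweight fixed groups, each according to its own risk. We also ask about the actual trajectory, whose outcome need not have a short certificate.

PSPACE-hardness is known for the outcomes of k-means (Roughgarden and Wang, 2016) and online gradient descent (Chatziafratis et al., 2019). We borrow several ideas from work on dynamical systems. Šíma and Orponen (2003) compute inside an energy-decreasing network by attaching an exponentially long clock. Our two registers follow Branicky (1995), and our first clock is a version of Nesterov's Chebyshev–Rosenbrock function (see Jarre, 2013). Prescribing slow dynamics near a degenerate equilibrium is an established method (Poláčik, 1991). Chaudhari and Soatto (2018) argue that sampling noise can cause circulation in stochastic gradient descent. Our contribution is to realize a computation with least squares and attrition alone, and to obtain the second clock from overfitting.

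## 2. Problem setup

**Least squares with groups:** An *instance* has $K$ groups. Group $k$ has a finitely supported distribution $P_k$ of feature–label pairs $(X,Y)$, an arrival rate $b_k>0$, and an initial population $\lambda_k^{(0)}>0$. All numbers are rational. The loss, risk and retention function are

$$\ell(\theta;X,Y)=\tfrac14(\langle X,\theta\rangle-Y)^2,\qquad \mathcal R_k(\theta)=\mathbb E_{P_k}\ell(\theta;X,Y),\qquad \nu(r)=\max(0,1-r).$$

**Definition 1 (Dynamics).** Populations and shares evolve as

$$\lambda_k^{(t+1)}=\lambda_k^{(t)}\nu(\mathcal R_k(\theta^{(t)}))+b_k,\qquad \alpha_k^{(t)}=\frac{\lambda_k^{(t)}}{\sum_l\lambda_l^{(t)}}.$$

In the *population dynamics*, $\theta^{(t)}$ minimizes $\sum_k\lambda_k^{(t)}\mathcal R_k$. In the *sampled dynamics*, it minimizes the empirical loss on $\mathrm{Pois}(\sum_k\lambda_k^{(t)})$ fresh draws from $\sum_k\alpha_k^{(t)}P_k$. Ties are broken by minimum norm.

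These are the two systems of Hashimoto et al. (2018), except that they initialize at $b$ and we make the initial populations part of the input. Our instances start at $\lambda^{(0)}=4b$, the steady state when every risk equals $1/4$.

**Outcomes:** Fix a rational $\epsilon\in(0,1/10)$ throughout. A round is *fair* if every group's risk is within $\epsilon$ of $1/4$. It is *collapsed* if one group has share at least $1-\epsilon$ and another has risk at least $3/4-\epsilon$. In all our instances $\min_\theta\max_k\mathcal R_k(\theta)=1/4$, so a collapse nearly triples the optimal worst-group risk.

**Notation:** Unmarked norms are Euclidean. Our constructions have a constant degree bound $D$ and a size parameter $L$. The notation $O_L(\cdot)$ hides a factor $L^c$, where $c$ is a constant independent of the instance and the round. We call $\delta>0$ *small* if $\delta\le L^{-c}$ for a sufficiently large constant $c$.

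## 3. Hardness in the population limit

The construction has three parts: two groups on the edge of collapse, a family of groups that emulates gradient descent, and a polynomial whose gradient descent computes. All proofs are in the appendix.

### 3.1. Motivating example

Two groups receive a common prediction $u$. Group $A$ has arrival rate 1 and label $1$. Group $B$ has arrival rate 2 and labels $\pm1$ with mean $-1/2$. Their risks and their least-squares prediction are

$$\mathcal R_A(u)=\frac{(1-u)^2}{4},\qquad \mathcal R_B(u)=\frac{1+u+u^2}{4},\qquad \tilde u=\frac{\lambda_A-\lambda_B/2}{\lambda_A+\lambda_B}.$$

If we hold the prediction at $v\in[-1/2,1)$ until the populations settle and then retrain, we get

$$\Gamma(v)=\frac{v}{1-v+v^2}=v+\frac{v^2(1-v)}{1-v+v^2}.\tag{1}$$

The fair prediction $0$ attracts from the left and repels to the right. Thus the sign of a tiny persistent perturbation decides the outcome.

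**Proposition 1 (Trigger).** *Let $0<\iota\le1/40$ and $0<\kappa\le\iota^{c_0}$, for a sufficiently large absolute constant $c_0$. Start from $(\lambda_A,\lambda_B)=(4,8)$ and deploy $u_t=\tilde u_t+\phi_t$, where $|\phi_t|\le3\kappa^2$. Call round $t$ restrained if $\phi_t\le0$ or $|\tilde u_t|>1/40$. Call it pushed if $\phi_t\ge\kappa^2/300$ or $|\tilde u_t|>1/40$.*

*(a) In every round, $\lambda_B^{(t)}\le32/3$.*

*(b) If rounds $0,\dots,t$ are restrained, then $-\iota\le u_t\le0$.*

*(c) If rounds $t_0,\dots,t$ are pushed and $t\ge t_0+\kappa^{-4}$, then $u_t\ge1-\iota$ and $\lambda_A^{(t)}\ge3/\iota^2$.*

### 3.2. Retraining emulates gradient descent

Consider a group with one feature vector $a_k$ and labels $\pm1$ of mean $\mu_k$. Its risk at $\vartheta\in\mathbb R^d$ is

$$r_k(\vartheta)=\tfrac14\big(1-2\mu_k\langle a_k,\vartheta\rangle+\langle a_k,\vartheta\rangle^2\big).$$

Its steady population is $b_k/r_k$. Fixed points of retraining therefore correspond to critical points of $V=\sum_kb_k\log(4r_k)$. We can prescribe the Taylor expansion of $V$ through the identity

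$$\log(1-2\mu u+u^2)=-2\sum_{i\ge1}\mathsf T_i(\mu)\frac{u^i}{i}\qquad(|u|<1,\ |\mu|\le1),\tag{2}$$

where $\mathsf T_i$ is the $i$th Chebyshev polynomial.

Fix $D\ge6$. For $1\le i\le D$, the values of $\mathsf T_i$ at the $D+1$ roots of $\mathsf T_{D+1}$ sum to zero. Choose distinct rationals $\mu_0,\dots,\mu_D\in(-1,1)$ near these roots. The matrix $(\mathsf T_i(\mu_j))_{0\le i,j\le D}$ is invertible. By continuity, we may assume that the solution of

$$\sum_jb_j=D+1,\qquad \sum_jb_j\mathsf T_i(\mu_j)=0\quad(1\le i\le D)$$

has entries in $(3/4,3/2)$. We may also assume that one node, called $\mu_*$, lies in $(0,1/2)$.

Let $G$ be a rational polynomial of degree less than $D$ in $d$ variables. Let $L\ge2$ bound $d$ and the absolute values of its coefficients. Put $\mathcal A=\{a\in\mathbb Z^d:1\le\|a\|_1\le D\}$. Applying the polarization identity

$$v_1\cdots v_i=\frac1{2^i\,i!}\sum_{s\in\{\pm1\}^i}s_1\cdots s_i\,(s_1v_1+\dots+s_iv_i)^i$$

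to each monomial gives

$$G(\xi)=G(0)+\sum_{a\in\mathcal A}\sum_{i=1}^{D}g_{a,i}\langle a,\xi\rangle^i,\qquad g_{a,i}=O_L(1),\quad g_{a,D}=0.$$

For a small rational $\delta$, the *core* has one group for each pair $(a,\mu_j)$. Its arrival rates solve

$$\sum_jb_{a,j}=D+1,\qquad \sum_jb_{a,j}\mathsf T_i(\mu_j)=-4i\,\delta^{D-i}g_{a,i}\quad(1\le i\le D).\tag{3}$$

The last $D$ right-hand sides are $O_L(\delta)$, so all rates lie in $[1/2,2]$. Since $\mathcal A$ is invariant under signed permutations, $\sum_kb_ka_ka_k^\top=hI$ for an integer $1\le h=O_L(1)$.

**Proposition 2 (Emulation).** *Let $\vartheta^{(t)}$ minimize $\sum_k\lambda_k^{(t)}r_k$, summed over the core. Suppose that*

$$\lambda_k^{(0)}=4b_k,\qquad \lambda_k^{(t+1)}=\lambda_k^{(t)}\big(1-r_k(\vartheta^{(t)})-\rho_k^{(t)}\big)+b_k.$$

*Put $\xi^{(t)}=\vartheta^{(t)}/\delta$ and $\tau=\delta^{D-2}/h$. Then $\xi^{(0)}=O_L(\delta)$. If $\|\xi^{(s)}\|\le L$ and $|\rho_k^{(s)}|\le L\delta^{D-1}$ for all $k$ and $s<t$, then*

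$$\frac{\xi^{(s+1)}-\xi^{(s)}}{\tau}=-\nabla G(\xi^{(s)})-\delta^{1-D}\sum_kb_k\rho_k^{(s)}\mu_ka_k+O_L(\delta)\qquad(s<t),\tag{4}$$

$$\lambda_k^{(s)}=b_k/r_k(\vartheta^{(s)})+O_L(\delta^{D-1})\qquad(s\le t).\tag{5}$$

*The same holds if some groups are each split into two with the same $(a_k,\mu_k)$ and the same total arrival rate.*

With $\rho=0$, retraining is approximate gradient descent on $G$. The polynomial enters only through the arrival rates, and all risks remain $1/4+O_L(\delta)$.

### 3.3. Gradient descent runs a machine

Fix a deterministic linear-space Turing machine $\mathcal M$ that decides a PSPACE-complete language. The next proposition tolerates an error in every step, which matters because the computation lasts exponentially long. It also allows one force that is not a gradient, for use in Section 4.

**Proposition 3 (Computation).** *There are constants $D\ge6$ and $c_1$ with the following property. Given $\chi\in\{0,1/10\}$ and an input of sufficiently large length $n$, one can compute in polynomial time:*

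- *a rational polynomial $G$ of degree less than $D$ in $d=\Theta(n)$ variables;*
- *an integer vector $o$;*
- *an integer $L$ bounding $d$, $\|o\|$, the coefficients of $G$ and their common denominator.*

*Here $L=2^{O(n^2)}$ if $\chi=0$, and $L=n^{O(1)}$ if $\chi=1/10$. For $0<\tau\le1/L$, call a finite or infinite sequence a run if $\|\xi^{(0)}\|\le1/L$ and*

$$\Big\|\frac{\xi^{(t+1)}-\xi^{(t)}}{\tau}+\nabla G(\xi^{(t)})-\chi\,\xi_2^{(t)}(e_1+e_2)\Big\|\le\frac1L.\tag{6}$$

*Every run satisfies:*

*(a) $\|\xi^{(t)}\|\le L$ and $\langle o,\xi^{(t)}\rangle\in[-1/4,5/4]$ for all $t$.*

*(b) $\langle o,\xi^{(t)}\rangle\le1/4$ for $t\le2^n$, and for all $t$ if $\mathcal M$ rejects.*

*(c) If $\mathcal M$ accepts, then $\langle o,\xi^{(t)}\rangle\ge3/4$ for all $t\ge2^{c_1n}/\tau$.*

### 3.4. Consequences for ERM and DRO

One additional group connects the output $\langle o,\xi\rangle$ to the trigger.

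**Theorem 1.** *For the population dynamics, given an instance and an integer $T$ in binary, it is PSPACE-hard to distinguish between:*

*(i) every round is fair;*

*(ii) every round $t\ge T$ is collapsed.*

*This holds with features and labels bounded by a constant, arrival rates within a factor of 8 of each other, and a strongly convex training objective in every round.*

The reduction turns an input of length $n$ into an instance of size polynomial in $n$ whose first $2^n$ rounds are fair in both cases. It also rules out short proofs of long-term fairness. Unless NP = PSPACE, no system of polynomial-size, efficiently checkable certificates accepts all instances of type (i) and none of type (ii).

The DRO method of Hashimoto et al. minimizes $\sup_Q\mathbb E_Q\ell$ over distributions $Q\ll P$ with $\mathbb E_P(dQ/dP-1)^2\le r_{\max}$. Here $P$ is the current mixture and $r_{\max}=(1/\alpha_{\min}-1)^2$.

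**Corollary 1.** *Replace ERM by DRO in the population dynamics. Let the input include an $\alpha_{\min}$ that lower bounds every share through round $T$. If labels may be exponentially large, it is PSPACE-hard to distinguish "all rounds through $T$ are fair" from "round $T$ is collapsed."*

The proof adds one heavy-tailed group, which makes DRO nearly agree with ERM. This is consistent with their Proposition 4, since the small robust risk needed to apply that guarantee is absent here.

## 4. Hardness with polynomially many arrivals

The polynomial behind Theorem 1 must spread a bounded decrease over exponentially many machine steps. This is why our construction needs exponential precision. Finite samples supply another way to keep the machine running.

**Overfitting as a force:** Let two groups share many rarely used features that carry no signal. On these features, group $S$ has noisy labels and group $C$ has label zero. Least squares fits some of the noise. To leading order, both groups suffer an excess risk proportional to

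$$\frac{\lambda_S}{(\lambda_S+\lambda_C)^2}.$$

When the populations are equal, the derivative in $\lambda_C$ is negative and the derivative in $\lambda_S$ is zero. More clean users help the noisy group, while more noisy users have no first-order effect on the clean group. This asymmetry produces the force $\xi_2(e_1+e_2)$ in (6). Adding a suitable gradient turns it into a rotation.

**Theorem 2.** *For the sampled dynamics, given an instance and an integer $T$ in binary, it is PSPACE-complete to distinguish between:*

*(i) with probability at least 0.99, all rounds through $T$ are fair;*

*(ii) with probability at least 0.99, round $T$ is collapsed.*

*Hardness holds when every numerator and denominator in the instance is bounded by a polynomial in $K$, features and labels are bounded by a constant, arrival rates are within a factor of 8 of each other, and the number of features is at most $\epsilon$ times the expected sample size.*

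The upper bound comes from simulating the process. In terms of complexity classes, no general method of prediction improves on simulation.

## 5. Discussion

Unless P = PSPACE, the local criterion for disparity amplification cannot be extended to an efficient test of the outcome. The obstacle remains with full demographic information. It concerns auditing a retraining rule rather than finding a fair model: the zero model minimizes the worst-group risk in every instance we construct.

These are worst-case results. The instances have many groups and are tuned near the boundary of local stability. The horizons are exponential, and the polynomials in Theorem 2 have large degree. Efficient sufficient conditions may still cover many practical systems.

We leave two questions open. Is the population problem still PSPACE-hard with polynomially bounded numbers? Does the hardness for DRO persist with bounded labels?

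## A. Appendix

### A.1. Proof of Proposition 1

Since $\tilde u_t\in[-1/2,1]$, both risks lie in $[0,1]$. The bound $\mathcal R_B\ge3/16$ gives (a) by induction.

For $v\in[-\iota,1-\iota]$, put $\Lambda_A(v)=1/\mathcal R_A(v)$ and $\Lambda_B(v)=2/\mathcal R_B(v)$. Because $u_t\le1+\iota$,

$$u_t\ge v\quad\Longrightarrow\quad \mathcal R_A(u_t)\le\mathcal R_A(v)\ \text{ and }\ \mathcal R_B(u_t)\ge\mathcal R_B(v).\tag{7}$$

Also, $\tilde u$ increases with $\lambda_A$ and decreases with $\lambda_B$.

Initially $\lambda_A\ge\Lambda_A(-\iota)$ and $\lambda_B\le\Lambda_B(-\iota)$. These inequalities imply $\tilde u_t\ge\Gamma(-\iota)\ge-\iota+\iota^2/2$, so $u_t\ge-\iota$. By (7) they persist. Hence $u_t,\tilde u_t\ge-\iota$ in every round.

For (b), suppose $\lambda_A\le4$ and $\lambda_B\ge8$, as holds initially. Then $\tilde u_t\in[-\iota,0]$, so a restrained round has $u_t\in[-\iota,0]$. This gives $\mathcal R_A\ge1/4\ge\mathcal R_B$, which preserves both inequalities.

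For (c), suppose $u_s\ge v$ for all $s\in[t_1,t]$, where $t_1\ge t_0$ and $v\in[-\iota,1-\iota]$. We have $\mathcal R_A(v)\ge\iota^2/4$ and $\mathcal R_B(v)\ge3/16$. By (7) and geometric convergence, every $s\in[t_1+1/\kappa,t]$ satisfies

$$\lambda_A^{(s)}\ge\Lambda_A(v)-\kappa^3,\qquad \lambda_B^{(s)}\le\Lambda_B(v)+\kappa^3,\qquad \tilde u_s\ge\Gamma(v)-\kappa^3.\tag{8}$$

For these $s$ we claim that $u_s\ge v+\kappa^2/400$. There are three cases.

- If $|\tilde u_s|\le1/40$, use (8), $\Gamma(v)\ge v$ and $\phi_s\ge\kappa^2/300$.
- If $\tilde u_s>1/40$ and $v\le1/80$, use $|\phi_s|\le3\kappa^2$.
- If $v>1/80$, then (1) gives $\Gamma(v)-v\ge\iota/6400$, and (8) suffices.

Start with $v=-\iota$. After $\lceil400/\kappa^2\rceil$ stages of length $\lceil1/\kappa\rceil$, we reach $v=1-\iota$. One more stage gives $\lambda_A\ge4/\iota^2-\kappa^3$. The total length is at most $\kappa^{-4}$. ∎

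### A.2. Proof of Proposition 2

By (2) and (3), the terms of $V$ of degree at most $D$ sum to $8\delta^D(G(\vartheta/\delta)-G(0))$. Bounding the remaining series using $|\mathsf T_i(\mu_k)|\le1$ gives

$$\nabla V(\vartheta)=8\delta^{D-1}\nabla G(\vartheta/\delta)+O_L(\delta^D)\qquad(\|\vartheta\|\le L\delta).\tag{9}$$

Consider one round, and mark the next by a superscript $+$. Define

$$\varepsilon_k=\lambda_k-\frac{b_k}{r_k(\vartheta)},\qquad E=\max_k|\varepsilon_k|,\qquad w_k=\big(\tfrac14-r_k(\vartheta)\big)\varepsilon_k-\lambda_k\rho_k.$$

The population update can be written in two ways:

$$\lambda_k^+=\frac{b_k}{r_k(\vartheta)}+\tfrac34\varepsilon_k+w_k=\tfrac34\lambda_k+\frac{b_k}{4r_k(\vartheta)}+w_k.\tag{10}$$

Let $v_k=(\mu_k-\langle a_k,\vartheta\rangle)a_k=-2\nabla r_k(\vartheta)$ and $H^+=\sum_k\lambda_k^+a_ka_k^\top$. The normal equations in the two rounds give $\sum_k\lambda_kv_k=0$ and $H^+(\vartheta^+-\vartheta)=\sum_k\lambda_k^+v_k$. Therefore

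$$H^+(\vartheta^+-\vartheta)=-\tfrac12\nabla V(\vartheta)+\sum_kw_kv_k.$$

Suppose $E\le\delta$. Then $\lambda_k$ and $\lambda_k^+$ both equal $4b_k+O_L(\delta)$, so $H^+=4hI+O_L(\delta)$. Moreover, $v_k=\mu_ka_k+O_L(\delta)$ and $w_k=-4b_k\rho_k+O_L(\delta E+\delta^D)$. With (9), this yields

$$\vartheta^+-\vartheta=-\frac1h\Big(\delta^{D-1}\nabla G(\xi)+\sum_kb_k\rho_k\mu_ka_k\Big)+O_L(\delta E+\delta^D).\tag{11}$$

In particular, $\|\vartheta^+-\vartheta\|=O_L(\delta E+\delta^{D-1})$. The first form of (10) now gives

$$E^+\le\tfrac34E+\max_k|w_k|+O_L(\|\vartheta^+-\vartheta\|)\le\tfrac45E+O_L(\delta^{D-1}).$$

By (3) with $i=1$, we have $\vartheta^{(0)}=h^{-1}\sum_kb_k\mu_ka_k=O_L(\delta^{D-1})$. Thus $E=O_L(\delta^{D-1})$ initially. The contraction preserves this bound uniformly in time, and with it the assumption $E\le\delta$. This proves (5). Dividing (11) by $\tau\delta$ proves (4).

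Splitting a group changes neither $V$ nor $h$, so the same proof applies. ∎

### A.3. Proof of Proposition 3

**The machine:** We may assume that $\mathcal M$ has one tape, first counts for more than $2^n+1$ steps, and accepts only at its first cell. Encode each cell, including any head state, with a constant number of bits. Add a first bit that is set on acceptance and never reset. XOR the encoding with the initial configuration.

This gives a map $f:\{0,1\}^m\to\{0,1\}^m$ with $m=\Theta(n)$. Each output bit depends on boundedly many input bits, and each input bit affects boundedly many outputs. Put $q_i=f^i(0)$. If $\mathcal M$ rejects, the first bit of $q_i$ is always 0. Otherwise it is 1 exactly for $i\ge i_*$, where $2^n+1<i_*\le2^m$.

**Two registers:** Fix a smooth $s:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1/3]$ and 1 on $[2/3,\infty)$. Apply it to vectors coordinatewise, and extend $f$ multilinearly. For $x,y\in\mathbb R^m$ and $z\in\mathbb R$, define

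$$\begin{aligned}2F(x,y,z)={}&(1-s(-z))\|x-s(x)\|^2+s(-z)\|x-s(y)\|^2\\&+(1-s(z))\|y-s(y)\|^2+s(z)\|y-f(s(x))\|^2.\end{aligned}$$

Call $z^{(t)}$ a *clock* if $|z^{(t)}-\cos\varphi_t|\le1/8$ for phases satisfying $|\varphi_0|\le0.1$ and $0\le\varphi_{t+1}-\varphi_t\le\tau/10$.

Suppose $z$ is a clock and all coordinates of $(x,y)$ start within $1/4$ of zero. Let $(x,y)$ take gradient steps on $F$ of size $\tau$, with error at most $1/8$ in each gradient coordinate. We show that these steps iterate $f$ when $\tau$ is below an absolute constant.

Put $U(v)=\frac12(v-s(v))^2$. For a target $\beta\in\{0,1\}$ and a time-varying weight $w\in[0,1]$, consider

$$v^+=v-\tau\big[(1-w)U'(v)+w(v-\beta)+\mathrm{err}\big],\qquad|\mathrm{err}|\le1/8.\tag{12}$$

This update has three properties.

1. It preserves $[-1/4,5/4]$. Steps have length at most $1/8$ and cannot point outward when $v\le-1/8$ or $v\ge9/8$.
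2. It preserves $|v-\beta|\le1/4$, because there the bracket equals $v-\beta+\mathrm{err}$.
3. From $[-1/4,5/4]$, at least $3/\tau$ consecutive steps with $w=1$ give $|v-\beta|\le\frac54e^{-3}+\frac18<\frac14$.

Suppose the phase enters $[2\pi i-\pi/2,2\pi i+\pi/2)$ with $\|x-q_i\|_\infty\le1/4$, as holds at the start for $i=0$. On this interval $s(-z)=0$. Also, $s(x)=q_i$ is locally constant, so $\nabla_xF=x-q_i$. Thus $x$ stays within $1/4$ of $q_i$.

Meanwhile the coordinates of $y$ follow (12) with targets $q_{i+1}$ and weight $s(z)$. Crossing $[2\pi i+0.1,2\pi i+0.6]$ takes at least $3/\tau$ steps, during which $z\ge2/3$. Hence $\|y-q_{i+1}\|_\infty\le1/4$ at the end of the half-period.

During the next half-period, the same argument holds $y$ near $q_{i+1}$ and copies that value into $x$. By property 2, a coordinate whose bit does not change stays within $1/4$ of that bit throughout. Consequently:

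- $x_1\in[-1/4,5/4]$ always;
- $x_1\le1/4$ for $t\le2^n$, and forever on rejection;
- on acceptance, $x_1\ge3/4$ whenever $\varphi_t\ge2\pi2^m$.

The function $F$ is a sum of $4m$ terms drawn from a fixed finite list of smooth functions of boundedly many variables. Each coordinate of $(x,y)$ appears in boundedly many terms. Approximate each function on the list by a rational polynomial, in the $C^1$ norm on the cube with side $[-2,2]$. This gives a polynomial $\tilde F$ of constant degree satisfying, on that cube,

$$\|\nabla_{x,y}\tilde F-\nabla_{x,y}F\|_\infty\le1/16,\qquad|\partial_z\tilde F|=O(m).$$

**Combining blocks:** We use clock blocks $0,\dots,J$, followed by block $J+1=(x,y)$ with nominal initial value zero. Block $j$ has a polynomial $F_j$ that depends only on blocks $j-1$ and $j$, and $F_{J+1}=\tilde F$.

Let $\eta$ be the reciprocal of an integer that exceeds a large constant times $m$. Write block $j$ as its nominal initial value plus $\eta^{-j}$ times the corresponding block of $\xi$. Define

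$$G=\sum_{j=0}^{J+1}\eta^{2j}F_j,\qquad \langle o,\xi\rangle=x_1.$$

Choose $L$ to exceed $3d$, $\eta^{-J-2}$, the coefficients of $G$ and their common denominator.

In a run, each block starts within $\eta$ of its nominal value. Rescaling (6) shows that, apart from the $\chi$ term, block $j$ takes a gradient step on $F_j$ with error at most

$$\eta^2\|\nabla_jF_{j+1}\|+\eta^{-j}/L\le2\eta,$$

provided all variables lie in $[-2,2]$. The first term is absent for the last block. The register estimates above and the clock estimates below keep all variables in this interval at the next step. They therefore hold throughout the run by induction, and $\|\xi\|\le3\sqrt d\le L$.

It remains to construct a clock whose phase reaches $2\pi2^m$ within $2^{O(n)}/\tau$ steps.

**The clock for $\chi=0$:** Put $J=m+5$, $\omega=8^{-J-2}$ and $\eta=\omega^2$. Use scalar blocks with

$$F_0=\tfrac\omega2(z_0+\tfrac12)^2,\qquad F_j=\tfrac12(z_j-2z_{j-1}^2+1)^2\quad(1\le j\le J).$$

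Their nominal initial values are $0,-1,1,\dots,1$, and the registers read $z_J$. Define

$$\psi_t=\arccos\big(-\tfrac12+\tfrac12(1-\omega\tau)^t\big).$$

This angle increases from $\pi/2$ toward $2\pi/3$, by at most $\omega\tau$ per step. Let $E_j=\sup_t|z_j^{(t)}-\cos(2^j\psi_t)|$, over the steps considered so far. Subtracting the reference values from the updates and summing geometric series gives

$$E_0\le2\eta/\omega=2\omega,\qquad E_j\le6E_{j-1}+2\eta+2^j\omega.$$

Here the factor 6 bounds $2|z_{j-1}+\cos(2^{j-1}\psi_t)|$, and the last term accounts for the motion of the reference. By induction, $E_j\le2\cdot8^j\omega\le1/32$.

Thus $z_J$ is a clock with phase $\varphi_t=2^J(\psi_t-\pi/2)$. For $t\ge1/(\omega\tau)$ we have $\psi_t-\pi/2\ge1/4$, so $\varphi_t\ge2\pi2^m$. In this case $L=2^{O(n^2)}$.

**The clock for $\chi=1/10$:** Put $J=0$ and $\eta=\Theta(1/m)$. The only clock block is $z=(z_1,z_2)=(1+\xi_1,\xi_2)$, and the registers read $z_1$. Set

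$$F_0=\tfrac14(\|z\|^2-1)^2+\tfrac1{20}(z_1z_2+z_2^2).$$

Then

$$-\nabla F_0+\tfrac1{10}z_2(1,1)=(1-\|z\|^2)z+\tfrac1{20}(z_2,-z_1).$$

For $Z=z_1-\mathrm iz_2$ with $|Z|\in[7/8,9/8]$, the update becomes

$$Z^+=Z\big[1+\tau(1-|Z|^2+\mathrm i/20+\mathrm{err})\big],\qquad|\mathrm{err}|\le3\eta.$$

The modulus changes by $O(\tau)$ per step. It increases when $|Z|\le15/16$ and decreases when $|Z|\ge17/16$, so it remains in $[7/8,9/8]$. The argument increases by between $\tau/40$ and $\tau/10$ per step. Hence $z_1$ is a clock whose phase reaches $2\pi2^m$ within $2^{m+8}/\tau$ steps. In this case $L=n^{O(1)}$. ∎

### A.4. Proof of Theorem 1

**The instance:** Take $G,o,L$ from Proposition 3 with $\chi=0$. Let $\delta=L^{-c}$ for a large integer constant $c$, and put $\kappa=\delta^D$. The model is $(u,\vartheta)$. Include the core for $G$ on the coordinates $\vartheta$, and groups $A,B$ with feature vector $(1,0)$.

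Add a group $W$ with arrival rate 1, feature vector $\kappa(1,-o/(4\delta))$, and labels $\pm1$ with mean $-\kappa/8$. Its risk satisfies

$$4\mathcal R_W=1-\frac{\kappa^2}{64}+\kappa^2(u-\sigma(\vartheta))^2,\qquad \sigma(\vartheta)=\frac{\langle o,\vartheta/\delta\rangle-1/2}{4}.$$

Set $\lambda^{(0)}=4b$, $\iota=\epsilon/(40K)$ and $T=\lceil2^{c_1n}/\tau\rceil+\kappa^{-4}$. Since $D$ is constant, the construction takes polynomial time.

The zero model has all risks equal to $1/4$. It minimizes the worst-group risk because $\mathcal R_A+2\mathcal R_B=\frac34(1+u^2)$. Since $\lambda_k^{(t)}\ge b_k$, the matrix $\sum_k\lambda_k^{(t)}\mathbb E_{P_k}XX^\top$ is at least $I$, even without $W$.

For later use, we allow the deployed model to be anywhere within $\kappa^3$ of the population minimizer $(\bar u,\bar\vartheta)$.

**The core performs a run:** Let $\vartheta^{(t)}$ be the minimizer for the core alone. Let $\rho_k^{(t)}$ be the actual risk of core group $k$ minus $r_k(\vartheta^{(t)})$. We maintain the following invariant at time $t$:

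- $\xi^{(0)},\dots,\xi^{(t)}$ is a run;
- $|\rho_k^{(s)}|\le L\delta^{D-1}$ for $s<t$;
- $\lambda_W^{(t)}\in[3,5]$.

It holds at time 0 by Proposition 2. Assume it at time $t$. Proposition 3(a) gives $\|\xi^{(s)}\|\le L$ for $s\le t$, and $|\sigma(\vartheta^{(t)})|\le3/16$.

Without $W$, the objective $4\sum_k\lambda_k\mathcal R_k$ is minimized at $(\tilde u_t,\vartheta^{(t)})$. At that point, the nonconstant term contributed by $W$ is at most $9\kappa^2$. Comparing objective values gives

$$\|(\bar u,\bar\vartheta)-(\tilde u_t,\vartheta^{(t)})\|\le3\kappa.\tag{13}$$

Hence $\rho_k^{(t)}=O_L(\delta^D)$, and (4) extends the run by one step. Also $\mathcal R_W=1/4+O_L(\kappa^2)$, which preserves $\lambda_W\in[3,5]$. This proves the invariant.

All risks outside $A,B$ are therefore $1/4+O_L(\delta)$ in every round. By (5), the corresponding populations are at most 9.

**The output controls the trigger:** The normal equation for $u$ reads

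$$\bar u-\tilde u_t=\frac{\kappa^2\lambda_W(\sigma(\bar\vartheta)-\tilde u_t)}{\lambda_A+\lambda_B+\kappa^2\lambda_W}.\tag{14}$$

By (13), $\sigma(\bar\vartheta)=\sigma(\vartheta^{(t)})+O_L(\delta^{D-1})$. Since $\lambda_A+\lambda_B\ge3$, the deployed prediction has $|\phi_t|\le3\kappa^2$.

Suppose $|\tilde u_t|\le1/40$. Then $\lambda_A\le\lambda_B\le32/3$, so the denominator in (14) is at most 22. If $\langle o,\xi^{(t)}\rangle\ge3/4$, then $\sigma(\bar\vartheta)\ge1/20$ and

$$\phi_t\ge\frac{3\kappa^2}{40\cdot22}-\kappa^3\ge\frac{\kappa^2}{300}.$$

If $\langle o,\xi^{(t)}\rangle\le1/4$, the same calculation gives $\phi_t<0$. Thus rounds with output at least $3/4$ are pushed, and rounds with output at most $1/4$ are restrained.

Propositions 3(b) and 1(b) show that the first $2^n$ rounds are fair, and that all rounds are fair on rejection. On acceptance, Propositions 3(c) and 1(c) give $\mathcal R_B\ge3/4-\iota$ and $\lambda_A\ge3/\iota^2$ for every $t\ge T$. The groups other than $A$ then have total share at most $11K\iota^2/3\le\epsilon$. ∎

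### A.5. Proof of Corollary 1

Add to the preceding instance a group $O$ with arrival rate 1, initial population 4 and $X=0$, and count it in $K$. Its label is $M$ with probability $M^{-2}$ and zero otherwise. Its risk is always $1/4$, and it does not affect the least-squares minimizer $\bar\theta$.

Through round $T$, the total population is at most $2K(T+4)$. Thus $\alpha_{\min}=1/(8K(T+4))$ is a valid lower bound on all shares.

Assume the invariant of Section A.4 at time $t\le T$. On the unit ball around $\bar\theta$,

$$\mathbb E_P\ell=O_L(1),\qquad \operatorname{Var}_P\ell=\alpha_O^{(t)}M^2/16+O_L(1).$$

We use the variance formula for DRO (Namkoong and Duchi, 2017). By Cauchy–Schwarz, the robust risk is at most $\mathbb E_P\ell+\sqrt{r_{\max}\operatorname{Var}_P\ell}$. Equality is attained by the density

$$1+\sqrt{r_{\max}/\operatorname{Var}_P\ell}\;(\ell-\mathbb E_P\ell),$$

which is nonnegative for large $M$.

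Over this ball, the square-root term varies by $O_L(\sqrt{r_{\max}/\alpha_{\min}}/M)$. The mean exceeds its minimum by at least $\alpha_{\min}\|\theta-\bar\theta\|^2$. For a sufficiently large $M=2^{n^{O(1)}}$, the robust risk on the sphere of radius $\kappa^3$ therefore exceeds its value at the center. By convexity, every DRO minimizer lies inside that sphere. Section A.4 now applies through round $T$. ∎

### A.6. Proof of Theorem 2

**The instance:** Use the construction of Section A.4 with $\chi=1/10$, so that $L$ and $1/\delta$ are polynomial in $n$. Split a group $S$ of rate $1/4$ from the core group $(e_1,\mu_*)$. Split a group $C$ of rate $1/4$ from $(e_2,\mu_*)$. Count both in $K$.

Multiply all rates and initial populations by an integer $N$, chosen below. We continue to write $b_k$ and $\lambda_k$ in units of $N$. Put

$$\gamma=\frac{\delta^{D-2}}{5\mu_*^2},\qquad p=16\gamma N,$$

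and add $p$ new coordinates. With $a=e_1$ for $S$ and $a=e_2$ for $C$, define their distributions as follows.

- With probability $1/4$, $X=2a$ and $Y=2\mu_*$.
- With probability $1/4$, $X$ is a uniformly random basis vector among the new coordinates. The label is uniform on $\{\pm1\}$ for $S$ and zero for $C$.
- With probability $1/2$, $X=0$ and $Y\in\{0,2\}$. Choose the label probabilities so that overall $\mathbb EY^2=1-4\gamma$. This is possible because $\mu_*<1/2$.

If $\beta\in\mathbb R^p$ denotes the new coefficients, both groups have risk

$$r_k(\vartheta)-\gamma+\frac{\|\beta\|^2}{16p}.\tag{15}$$

Least squares separates into a problem on the old coordinates and a problem on the new ones. The old population problem is unchanged by the new distributions.

Put $\zeta=\kappa^4$. Condition on a history in which the invariant of Section A.4 holds at time $t$.

**The old coordinates:** There are $O(K)$ support points $(X_j,Y_j)$ with nonzero old features. Write their counts as $N\hat\Lambda_j\sim\mathrm{Pois}(N\Lambda_j)$. Each $\Lambda_j$ is bounded below by a positive constant. By the Poisson Chernoff bound, except with probability $O(K)e^{-N\zeta^2/3}$, every $j$ satisfies

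$$|\hat\Lambda_j-\Lambda_j|\le\zeta\sqrt{\Lambda_j}\le\Lambda_j/2.$$

Let $\Delta$ be the empirical minimizer minus the population minimizer $\bar\theta$. The residuals $R_j=Y_j-\langle X_j,\bar\theta\rangle$ are $O_L(1)$ by (13). Subtracting the normal equations gives

$$\sum_j\hat\Lambda_j\langle X_j,\Delta\rangle^2=\sum_j(\hat\Lambda_j-\Lambda_j)R_j\langle X_j,\Delta\rangle.$$

By Cauchy–Schwarz, the left side is at most $2\zeta^2\sum_jR_j^2$. It is also at least $\|\Delta\|^2/2$. Hence $\|\Delta\|=O_L(\zeta)\le\kappa^3$, however large $\lambda_A$ has become.

**The new coordinates:** Each fitted $\beta_i$ is the average label observed on coordinate $i$, or zero if there are no observations. These coefficients are independent and lie in $[-1,1]$. The number $\mathsf N$ of observations on one coordinate is Poisson with mean $\mathsf m=(\lambda_S+\lambda_C)/(64\gamma)$. Given $\mathsf N$, the labels are independent, with mean zero and variance $\lambda_S/(\lambda_S+\lambda_C)$.

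For integers $j\ge1$,

$$\frac1{j+1}\le\frac1j\le\frac1{j+1}+\frac3{(j+1)(j+2)}.$$

Taking Poisson expectations gives $\mathbb E[\mathsf N^{-1};\mathsf N\ge1]=\mathsf m^{-1}+O(\mathsf m^{-2})$. Therefore

$$\frac{\mathbb E\beta_i^2}{16}=\frac{4\gamma\lambda_S}{(\lambda_S+\lambda_C)^2}+O(\gamma^2).$$

By (5),

$$\lambda_S=1+2\mu_*\delta\xi_1+O_L(\delta^2),\qquad \lambda_C=1+2\mu_*\delta\xi_2+O_L(\delta^2).$$

Substituting yields $\mathbb E\beta_i^2/16=\gamma(1-2\mu_*\delta\xi_2)+O_L(\delta^D)$. By Hoeffding's inequality, $\|\beta\|^2/p$ is within $\zeta$ of its mean except with probability $2e^{-2p\zeta^2}$.

On these events, (13) and (15) give

$$\rho_k=-2\gamma\mu_*\delta\xi_2+O_L(\delta^D)\qquad(k=S,C),$$

while $\rho_k=O_L(\delta^D)$ for all other core groups. The clock in Section A.3 has $|\xi_2|\le9/8$, so $|\rho_k|\le L\delta^{D-1}$ for large $n$. The force in (4) is

$$-\delta^{1-D}\sum_kb_k\rho_k\mu_ka_k=\frac{\gamma\mu_*^2}{2\delta^{D-2}}\,\xi_2(e_1+e_2)+O_L(\delta)=\tfrac1{10}\xi_2(e_1+e_2)+O_L(\delta).$$

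Thus (6) holds with $\chi=1/10$, and the invariant advances one step. The rest of Section A.4 is unchanged.

**The size of the instance:** We have $\log T=O(n)$, while $K$, $1/\zeta$ and the denominator of $\gamma$ are polynomial in $n$. We can therefore choose a polynomial $N$ such that $p$ is an integer and the failure probabilities sum to at most $0.01$ through round $T$. We may also require $d+1+p\le\epsilon N$, since $p/N=16\gamma$ is small.

The coefficients of $G$ have a common denominator of polynomial size, and the matrix in (3) is fixed. Hence all numerators and denominators in the instance are polynomial in $n$, and so in $K$. This proves hardness.

**Membership in PSPACE:** Simulate an arbitrary instance while rounding the populations to $P$ binary places. A sample is specified by one Poisson count for each support point. Through round $T$, the means of these counts are at most exponential in the input length.

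For a count of mean $\mathsf m$, let $\tilde{\mathsf m}$ be the mean computed from the rounded populations, itself rounded to $P$ places. Draw a binomial variable with $2^P$ trials and mean $\tilde{\mathsf m}$. This takes polynomial space and has total variation error at most $|\mathsf m-\tilde{\mathsf m}|+\tilde{\mathsf m}^22^{-P}$. Given the counts, the minimum-norm solution and its risks can be computed exactly in polynomial space.

Couple the simulation to the true process. While the counts agree, both deploy the same models. Since $0\le\nu\le1$, each population error then grows by at most $2^{-P}$ per round. A polynomial $P$ therefore makes all models through round $T$ agree with probability at least $0.99$.

Accept if some risk in round $T$ exceeds $1/2$. This distinguishes the two cases with bounded error, using polynomial space and exponential time. A probabilistic machine using space $S$ can be simulated deterministically in space $O(S^2)$ (Borodin et al., 1983). The problem is therefore in PSPACE. ∎
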